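# Synthesis of Normed Context-Free and Parallel Processes from Modal Facts in Time Polynomial in Size and Norm

Claude

*Autonomous unpublished manuscript*

**Abstract** Kimura, Togashi and Shiratori synthesized finite-state processes from a fragment of the μ-calculus. They left open convergence to an equivalent process, and its complexity. We give polynomial algorithms that recover the target up to strong bisimilarity. They apply to finite-state processes and to two nondeterministic infinite-state classes: normed context-free processes, and normed basic parallel processes with CCS communication. Given a bound $N$ on the size of the target, and in the last two classes on its norms, we compute in time polynomial in $N$ a list of modal formulae with shared subformulae. The list does not depend on the target, and its truth values spell out a process bisimilar to the target. Without a bound, we obtain identification in the limit with polynomial update time. If polynomial-size branching programs can compute pseudorandom functions, then efficient synthesis from modal queries is impossible for unnormed parallel processes, for parallel processes with restriction, and for pushdown processes.

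**key words** μ-calculus, process algebra, inductive inference, bisimulation, BPA, BPP

## 1 Introduction

Inductive inference asks how a system can be recovered from facts about its behavior [7]. When the facts concern words, nondeterminism is a serious obstacle. Deterministic finite automata can be learned from queries in polynomial time [2], but under cryptographic assumptions nondeterministic automata and context-free grammars cannot [3]. Well-known positive results for infinite-state systems also rely on determinism. Examples are simple deterministic grammars [11] and deterministic one-counter automata [15].

In process algebra the natural facts are modal formulae, and the natural goal is bisimilarity. Kimura, Togashi and Shiratori [13] proposed to synthesize recursive processes from such facts. Their processes are finite-state, and their formulae contain neither $\vee$ nor $\mu$. Their limit process is related to the target by a preorder weaker than bisimilarity. They asked for a complete algorithm and for its complexity. Convergence alone follows from Gold's enumeration method [7], so the substance of the question is efficiency.

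The closest later work is by Barlocco, Kupke and Rot [4]. They learn finite bisimulation quotients with modal tests, from a teacher who evaluates tests at named states and supplies their successors.

This paper treats finite-state processes, normed sequential processes (BPA), and normed parallel processes (BPP, with handshakes allowed). The second class consists of all context-free grammars in Greibach normal form without useless symbols. The third is normed CCS in standard form, without restriction or relabeling. The *weight* of a process bounds its size and, in these two classes, the norms in its rules. The size of a formula is its number of distinct subformulae. We prove the following.

- For each class, a list $Q_N$ of modal formulae can be computed in time polynomial in $N$. At any process of the class of weight at most $N$, the truth values of $Q_N$ are the description of a bisimilar process of the same class (Theorem 20).
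- From any enumeration of facts, the target is identified in the limit up to bisimilarity. Each update takes polynomial time, and the number of changes of conjecture is at most the weight (Theorem 22). Unlike in [13], conjectures made before convergence need not satisfy all the facts read.
- Under the cryptographic assumption above, normedness and the dependence on norms cannot be dropped for parallel processes. Neither restriction nor a finite control over the stack can be added. These limits hold even with adaptive modal queries and equivalence queries (Theorem 24).

To our knowledge, no learning algorithm polynomial in size and norm was known for either infinite-state class. The polynomial algorithms that decide bisimilarity for normed BPA and BPP [9, 10] start from the rules. A learner sees neither rules nor states, and must discover where one component of a state ends and the next begins.

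Our method is to let the target compute its own description. Each state runs a program on messages from its successors, and the program is compiled into formulae. The correspondence between modal logic and message passing is due to Hella et al. [8]. Ahvonen et al. [1] make it efficient for networks with identifiers, and we need a version without them. For sequential processes we color each transition by the change it causes in a homomorphism into a free group. This is inspired by Jančar's use of numerical changes for BPP [12]. For parallel processes we make the refinement of prime decompositions [6, 10] work without access to the rules.

Section 2 fixes the definitions. Section 3 constructs the algorithm and proves its validity. Section 4 proves the negative results.

## 2 Preliminaries

### 2.1 Algebraic Processes

Let $\mathcal A$ be a finite alphabet of actions, known to the learner. It may contain an action $\tau$ and pairs of complementary actions $a,\bar a$ different from $\tau$.

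**Definition 1** A *grammar* has a finite set $V$ of constants, an initial constant $X_0$, and finitely many rules $X\xrightarrow{a}\gamma$ with $X\in V$ and $\gamma\in V^*$.

1. Its *sequential process* has the states $V^*$. Each rule gives the transitions $X\beta\xrightarrow{a}\gamma\beta$.
2. This process is *finite-state* if every right-hand side has length at most one.
3. Its *parallel process* has commutative words over $V$ as states. It has the transitions in 1, and also the *handshakes* $XY\beta\xrightarrow{\tau}\gamma\gamma'\beta$ for rules $X\xrightarrow{a}\gamma$ and $Y\xrightarrow{\bar a}\gamma'$. □

The initial state is $X_0$, and the empty state is $\varepsilon$. We delete all constants that cannot be reached from $X_0$ through right-hand sides. A *bisimulation* is a relation in which each transition of either of two related states is matched by an equally labeled transition of the other, with related results [16]. We write $p\sim q$ if a bisimulation relates the initial states of $p$ and $q$.

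**Definition 2** Every transition has cost 1, except that in a parallel process $\tau$ has cost 2 (cf. [5]). The *norm* $\|s\|$ is the least cost of a path from $s$ to $\varepsilon$. A process is *normed* if all its constants have finite norm. A transition is *reducing* if it lowers the norm by exactly its cost. □

In a normed process every nonempty state has a reducing transition, so $\varepsilon$ is the only state without transitions.

**Definition 3** The *weight* of a finite-state process is the maximum of $|\mathcal A|$, $|V|$ and the number of rules. For a normed sequential or parallel process, the maximum also includes the norms of all constants and right-hand sides. □

**Lemma 4** *In a normed process of weight at most $N$, the following hold.*

1. *$\|st\|=\|s\|+\|t\|$. A transition of $st$ is reducing iff the one or two transitions of $s$ and $t$ that constitute it are reducing.*
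2. *A state has at most $2N^2$ transitions, and each raises the norm by at most $2N$.*
3. *For each constant $X$, some state $X\beta$ of norm at most $N^2$ is reachable in at most $N^2$ steps. In the parallel case we can take $\beta=\varepsilon$.*

**proof** 1. A path from $st$ to $\varepsilon$ splits into paths from $s$ and from $t$ with the same total cost, and two such paths can be concatenated. The second claim follows because no transition lowers the norm by more than its cost.

2. A transition of a given state is determined by one rule or two.

3. There is a chain of fewer than $N$ rules leading from $X_0$ to $X$. Apply each rule, and then erase the constants of its right-hand side that precede the next constant of the chain. In the parallel case erase all the others. Each link takes at most $N$ steps and adds at most $N$ to the norm. □

### 2.2 μ-calculus

**Definition 5** Formulae are built from $T$ and variables by $\neg$, $\vee$, $\langle a\rangle$ and $\mu$, with the usual semantics and the usual abbreviations $F$, $\wedge$, $[a]$, $\nu$. In particular, $s\models\langle a\rangle f$ iff $s\xrightarrow{a}s'$ for some $s'\models f$. A formula without variables or fixed points is *modal*. Formulae are written as acyclic graphs, so that *size* counts distinct subformulae. □

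A process satisfies a closed formula if its initial state does. Bisimilar processes satisfy the same closed formulae.

## 3 Synthesis algorithm for recursive processes

Throughout this section, $\mathcal K$ is one of three classes: finite-state, normed sequential, or normed parallel processes.

### 3.1 Enumeration of facts

**Definition 6** A *fact* about $p$ is a closed formula together with its truth value at $p$. An *enumeration of facts* is a sequence of facts about $p$, in any order, in which every modal formula occurs. □

Facts with fixed points may occur, but the algorithm will not need them. All facts concern the initial state.

### 3.2 Local programs

**Definition 7** A *local program* consists of a polynomial-time algorithm $U$ and positive polynomials $L$ and $R$. Given $\mathcal A$ and $N\ge|\mathcal A|$, it assigns to each state $s$ the following strings of $L=L(N)$ bits, for $k<R=R(N)$:
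$$v_0(s)=0^L,\qquad v_{k+1}(s)=U\bigl(\mathcal A,1^N,k,v_k(s),\{(a,v_k(s'))\mid s\xrightarrow{a}s'\}\bigr).$$
The set is presented as a sorted list without repetitions. □

A direct translation into formulae would distinguish all $2^L$ possible messages. The next lemma avoids this.

**Lemma 8** *For each local program, modal formulae $f_1,\dots,f_L$ with the following property can be computed in time polynomial in $N$. In any transition system whose states have at most $b=2N^2$ transitions each, $s\models f_j$ iff the $j$-th bit of $v_R(s)$ is 1.*

**proof** The bits of $v_0$ are defined by $F$. Suppose that $g_1,\dots,g_L$ define the bits of $v_k$, and read strings as integers. Let $q$ be one of the first $bL$ primes, and let $0\le r<q$. Applying a Boolean circuit of polynomial size to the $g_j$ gives a formula $\rho_{q,r}$ that expresses $v_k\equiv r\pmod q$. For all $a,q,r,j$, form
$$\langle a\rangle(\rho_{q,r}\wedge g_j)\qquad\text{and}\qquad\langle a\rangle(\rho_{q,r}\wedge\neg g_j).$$
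There are polynomially many of these formulae.

Call $(a,q,r)$ *pure* at $s$ if, for each $j$, exactly one of the two formulae holds at $s$. This happens iff exactly one of the values $v_k(s')$ of the $a$-successors of $s$ is congruent to $r$ modulo $q$. In that case the truth values give the bits of this value.

Every value $x$ of an $a$-successor arises from a pure triple. Indeed, the product of the numbers $|x-y|$, over the other values $y$ of $a$-successors, is positive and less than $2^{bL}$. It has fewer than $bL$ prime divisors, so one of our primes does not divide it.

Hence $v_{k+1}(s)$ is a polynomial-time function of the truth values at $s$ of the displayed formulae and the $g_j$. Construct a Boolean circuit for this function, and substitute the formulae for its inputs. Each round adds polynomially many subformulae, and there are $R$ rounds. □

We say that a local program *reconstructs* $\mathcal K$ if, for every $p\in\mathcal K$, there is a process $\hat p\in\mathcal K$ with these properties:

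- $\hat p\sim p$, and $\hat p$ has at most one constant more than $p$;
- for every $N$ at least the weight of $p$, the string $v_R(X_0)$ is the description of $\hat p$, followed by padding.

We use the following conventions to describe such programs.

*Symbols.* A state keeps what it has computed until the last round. The data will contain nested symbols, each a structure of polynomial size over earlier symbols. For a target of weight at most $N$, only $O(N^2)$ symbols will exist altogether. A message lists each symbol it depends on once, in a table, so it has polynomial length. Tables are merged bottom-up in polynomial time. In the same way we compute the recursive lexicographic order of symbols, which does not depend on $N$. Output constants and rules are listed in this order. If a computation fails or exceeds its polynomial bounds, $U$ returns $0^L$.

*Collection.* If each state repeatedly merges the lists of its successors into its own, then after $d$ rounds it knows all symbols computed within distance $d$.

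*Norms.* For normed targets put
$$K_i=N^2+2N(N+1-i)\qquad(0\le i\le N+1).$$
Start with the estimate $\infty$ at every state. In each round, a state without transitions takes the estimate 0. Any other state takes the minimum, over its transitions, of the cost plus the successor's estimate. After $K_0+1$ rounds, each state knows its norm or knows that it exceeds $K_0$.

*Stages.* For normed targets the program then runs stages $i=1,\dots,N+1$, each of $K_0+1$ rounds. Only states of norm at most $K_i$ take part in stage $i$. By Lemma 4, their successors have norm at most $K_{i-1}$, and so have completed all earlier stages. A state may also use the stage-$i$ results of its reducing successors, because this recursion has depth at most $K_i$.

The finite-state case is ordinary partition refinement.

**Proposition 9** *Some local program reconstructs the finite-state processes.*

**proof** Let $\theta_0$ be constant, and put $\theta_{i+1}(s)=(\theta_i(s),\{(a,\theta_i(s'))\mid s\xrightarrow{a}s'\})$. There are at most $|V|+1\le N+1$ reachable states. Compute these symbols up to $\theta_{N+1}$, and collect them in $N$ rounds. Take the least $i\le N$ for which $\theta_i$ and $\theta_{i+1}$ have equally many values. Each value $\theta$ of $\theta_i$ then has a unique extension $(\theta,D)$. Output the rules $\theta\xrightarrow{a}\theta'$ for $(a,\theta')\in D$, with initial constant $\theta_i(X_0)$. The graph of $\theta_i$ is a bisimulation. □

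### 3.3 Sequential processes

Fix a normed sequential process of weight at most $N$. We need observations of a transition $X\beta\xrightarrow{a}\gamma\beta$ that do not depend on the unknown tail $\beta$. We obtain them by cancellation in a free group.

**Definition 10** Define *colors* $\kappa_i$ of transitions and *profiles* $m_i$ of states, for $i\ge1$, as follows.

1. $\kappa_1(s,a,s')=(a,\|s'\|-\|s\|)$.
2. $E_i(s)$ is the set of $\kappa_i$-colors of the transitions of $s$.
3. $m_i(s)$ is a word of length $\|s\|$ whose letters are sets of colors. Its $j$-th letter is the union of the sets $E_i(s')$, over all $s'$ reached from $s$ by $j-1$ reducing transitions.
4. $\kappa_{i+1}(s,a,s')=\bigl(\kappa_i(s,a,s'),\ m_i(s')\,m_i(s)^{-1}\bigr)$, where the product is taken in the free group on the letters. □

A *word* never contains inverse letters. Let $\mathrm{hd}(x)$ be the first letter of the word $x$, or $\emptyset$ if $x$ is empty. Thus $\mathrm{hd}(m_i(s))=E_i(s)$.

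**Lemma 11** *For all $i$, all rules $X\xrightarrow{a}\gamma$ and all states $\alpha,\beta$:*

1. *$\kappa_i(X\beta,a,\gamma\beta)=\kappa_i(X,a,\gamma)$;*
2. *$m_i(\alpha\beta)=m_i(\alpha)\,m_i(\beta)$.*

**proof** For $i=1$, claim 1 is additivity of the norm. Assume claim 1 for $i$. Then $E_i(\alpha'\beta)=E_i(\alpha')$ whenever $\alpha'\ne\varepsilon$. For $j<\|\alpha\|$, the states reached from $\alpha\beta$ by $j$ reducing transitions are the states $\alpha'\beta$ with $\alpha'$ so reached from $\alpha$, and these $\alpha'$ are nonempty. For $j=\|\alpha\|$, the only state reached is $\beta$. This gives claim 2 for $i$. Consequently
$$m_i(\gamma\beta)\,m_i(X\beta)^{-1}=m_i(\gamma)\,m_i(X)^{-1},$$
which gives claim 1 for $i+1$. □

Let $C_i$ be the set of all $\kappa_i$-colors. By Lemma 11, $1\le|C_i|\le N$. Projection maps $C_{i+1}$ onto $C_i$, so $|C_i|=|C_{i+1}|$ for some $i\le N$. Fix the least such $i$, and write $m=m_i$ and $H=\{E_i(X)\mid X\in V\}$.

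Each $c\in C_i$ determines an action $a_c$ and has a unique extension $(c,\delta_c)\in C_{i+1}$. Therefore every state $s$ satisfies
$$\{(a,m(s'))\mid s\xrightarrow{a}s'\}=\{(a_c,\ \delta_c\,m(s))\mid c\in\mathrm{hd}(m(s))\}.\tag{1}$$
So the profile of a state determines its behavior. It remains to cut profiles into pieces that can serve as constants.

**Definition 12** A set $S$ of words is *invariant* if every nonempty $x\in S$ satisfies $\mathrm{hd}(x)\in H$, and $\delta_c x\in S$ for all $c\in\mathrm{hd}(x)$. A word is *safe* if it lies in some invariant set. For $E\in H$, let $z_E$ be the longest common prefix of all safe words with first letter $E$. □

The safe words form an invariant set. By (1), every profile $m(s)$ is safe. Hence $z_E$ is defined and begins with $E$.

**Lemma 13** *Each $z_E$ is safe, and every safe word is a product of words $z_E$ in exactly one way.*

**proof** First we show that the longest common prefixes of nonempty sets of safe words form an invariant set. Let $x$ be the longest common prefix of such a set $Y$, and suppose that $x$ is nonempty. Then $\mathrm{hd}(x)\in H$. Let $c\in\mathrm{hd}(x)$.

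Since $\delta_c$ is a quotient of two profiles, we can write $\delta_c=vw^{-1}$, where $v$ and $w$ are words with no common last letter. For each $y\in Y$, the element $vw^{-1}y$ is a safe word. No letter of $w^{-1}$ cancels against $v$, so all of $w^{-1}$ cancels against $y$. Thus $w$ is a prefix of every $y\in Y$, and hence of $x$. It follows that $\delta_c x$ is the longest common prefix of the safe words $\delta_c y$. This proves invariance. In particular, $z_E$ is safe.

Next we show, by induction on $|x|$, that if $x$ and $xy$ are safe then so is $y$. This is trivial for empty $x$. Otherwise $\mathrm{hd}(x)\in H$ contains the color $c$ of a reducing rule. Then $\delta_c x$ and $(\delta_c x)y$ are safe, and $|\delta_c x|=|x|-1$, so the induction hypothesis applies.

Finally, a nonempty safe word with first letter $E$ has the form $z_E\,y$, and $y$ is safe by the last paragraph. Induction on length gives a factorization. It is unique because the words $z_E$ have different first letters. □

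**Proposition 14** *Some local program reconstructs the normed sequential processes.*

**proof** In stage $j$, a state $s$ computes $E_j(s)$ from the norms and earlier profiles of itself and its successors. If $s\neq\varepsilon$, then $m_j(s)$ is $E_j(s)$ followed by the letterwise union of the words $m_j(s')$ of its reducing successors. The symbols are the colors. There are at most $N$ per stage, and their group elements have length at most $2N$.

Then run $N^2$ rounds of collection, keeping one profile for each stage and each first letter. By Lemma 11 there are at most $N$ first letters per stage, and by Lemma 4 all of them reach $X_0$. So $X_0$ knows every $C_j$. It therefore knows $i$, $H$, all $a_c$ and $\delta_c$, and for each $E\in H$ a profile $x_E$ that begins with $E$.

To find the words $z_E$, let $Z$ be the set of nonempty prefixes of the words $x_E$. While some $z\in Z$ and $c\in\mathrm{hd}(z)$ satisfy $\delta_c z\notin Z^*$, delete $z$. Membership in $Z^*$ is decided by dynamic programming, so this takes polynomial time.

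Initially $Z$ contains every $z_E$. By Lemma 13, none of them can be the first of them to be deleted. At the end $Z^*$ is invariant, so all members of $Z$ are safe. Hence $z_E$ is the shortest remaining word with first letter $E$.

The output has one constant of *value* $z_E$ for each $E\in H$, and an initial constant of value $m(X_0)$. A constant of value $z$ has one rule for each $c\in\mathrm{hd}(z)$. Its action is $a_c$, and its right-hand side is the factorization of $\delta_c z$ given by Lemma 13.

Extend values to output states by concatenation. Then (1) holds in the output, with values in place of profiles. So the relation "the profile of $s$ equals the value of $t$" is a bisimulation. Every nonempty output state has a transition that shortens its value, so the output is normed. It has $|H|+1\le|V|+1$ constants, and it depends neither on $N$ nor on the choice of the $x_E$. □

### 3.4 Parallel processes

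Fix a normed parallel process of weight at most $N$. Here each state will compute its own factorization with respect to successively finer equivalences.

**Definition 15** Let $s\equiv_0t$ iff $\|s\|=\|t\|$. Write $[s]_i$ for the class of $s$ under $\equiv_i$. For $i\ge1$, let $s\equiv_i t$ iff $s$ and $t$ have the same *signature*
$$\sigma_i(s)=\Bigl([s]_{i-1},\ \{(a,[s']_{i-1})\mid s\xrightarrow{a}s'\},\ \{(a,[s']_i)\mid s\xrightarrow{a}s'\text{ is reducing}\}\Bigr).$$
The first component fixes the norm, so this is a definition by induction on the norm. □

**Lemma 16** *Each $\equiv_i$ is a congruence for the product of states.*

**proof** The case $i=0$ is Lemma 4. For $i\ge1$, we show that $s\equiv_i t$ implies $su\equiv_i tu$, by induction on $i$ and then on $\|su\|$.

A transition of $su$ leads to $s'u$, to $su'$, or by a handshake to $s'u'$. Match the move of $s$, if there is one, by a move $t\to t'$ with the same action and $s'\equiv_{i-1}t'$. Since $\equiv_{i-1}$ is a congruence, and by symmetry, the first two components of $\sigma_i(su)$ and $\sigma_i(tu)$ agree.

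If the transition is reducing, so are its constituents. We can then choose a reducing move with $s'\equiv_i t'$. The two resulting states have smaller norm, so they are $\equiv_i$-equivalent by induction. Thus the third components agree. □

Let $M_i$ be the commutative monoid of classes of $\equiv_i$. A *prime* is an element other than $1=[\varepsilon]_i$ that is not a product of two such elements. Every prime is the class of a constant. So the number $n_i$ of primes satisfies $1\le n_i\le|V|$.

**Proposition 17** [14] *Let a commutative monoid have a well-founded partial order $\preceq$ with least element $1$, such that*

1. *$x\prec y$ implies $xz\prec yz$;*
2. *$x\preceq yz$ implies $x=y'z'$ for some $y'\preceq y$ and $z'\preceq z$;*
3. *if $x^n\preceq y$ for all $n$, then $x=1$.*

*Then every element is a product of primes, uniquely up to order.* □

**Lemma 18** *For $i\ge1$, factorization into primes in $M_i$ is unique. There is an $i$ with $1\le i\le N$ and $n_i=n_{i+1}$. For such an $i$, the relations $\equiv_i$ and $\equiv_{i+1}$ coincide and are a bisimulation.*

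**proof** Put $[s']_i\preceq[s]_i$ if $s$ reaches $s'$ by reducing transitions. By the third component of the signature, the classes below $[s]_i$ do not depend on the representative $s$. Reducing transitions lower the norm and can always be continued to $\varepsilon$. So $\preceq$ is a well-founded partial order with least element 1, and condition 3 holds. Conditions 1 and 2 follow from Lemma 4(1). Proposition 17 gives $M_i\cong\mathbb N^{n_i}$.

The natural surjection $M_{i+1}\to M_i$ extends to a linear surjection $\mathbb Q^{n_{i+1}}\to\mathbb Q^{n_i}$. Hence $1\le n_1\le\dots\le n_{N+1}\le N$, and two consecutive numbers are equal. If $n_i=n_{i+1}$, the linear map is injective, so the two equivalences coincide. The second component of $\sigma_{i+1}$ then shows that they are a bisimulation. □

**Proposition 19** *Some local program reconstructs the normed parallel processes.*

**proof** The *code* of a class of $\equiv_0$ is its norm. For $i\ge1$, the code of a class of $\equiv_i$ is its prime factorization. Each prime in it is *named* by its signature, with classes replaced by their codes. By induction on $i$ and the norm, codes are well defined and determine their classes. Codes are multiplied by adding norms if $i=0$, and by adding exponents otherwise. The symbols of the program are the names, of which there are at most $N$ per stage.

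The signature of a product of primes can be computed in polynomial time from their names. Indeed, choose a representative state for each factor. A transition of the product is a transition of one factor or a handshake between two, and it is reducing iff its constituents are. All the codes needed are products of the given primes and of codes listed in their names.

In stage $i$, the state $\varepsilon$ takes the empty code. Any other state $s$ first obtains $\sigma_i(s)$, in coded form, from its own previous code and the data of its successors. It then forms all *candidates* $(y/P')\,P$, where

- $y$ is the stage-$i$ code of a reducing successor of $s$;
- $P$ is a prime in the stage-$i$ code of some reducing successor of $s$;
- $P'$ is a code that occurs in the third component of the name of $P$ and divides $y$.

There are polynomially many candidates. If one has the signature $\sigma_i(s)$, then it is the code of $s$, by unique factorization.

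Suppose that $[s]_i$ is not prime, say $[s]_i=PQ$ with $P$ prime and $Q\ne1$. Take reducing successors $P'$ of $P$ and $Q'$ of $Q$. Then $PQ'$ and $P'Q$ are codes of reducing successors of $s$. The first contains $P$, and with $y=P'Q$ we obtain the candidate $PQ$. So if no candidate has the right signature, then $[s]_i$ is prime, and its name is the signature already computed.

By Lemma 4, $N^2$ rounds of collection bring all primes of all stages to $X_0$. Take the least $i\ge1$ with $n_i=n_{i+1}$. Each stage-$i$ prime $P$ is then the first component of exactly one name $(P,D,D')$ of stage $i+1$. The output has these primes as constants, with the rules $P\xrightarrow{a}y$ for $(a,y)\in D$. It also has an initial constant, whose rules are given by the second component of $\sigma_{i+1}(X_0)$.

Let $s$ have the stage-$i$ code $y=P_1\cdots P_k$, and let $s_j$ represent $P_j$. By construction, the transitions of $y$ in the output are those of $s_1\cdots s_k$, with each successor replaced by its code. Since $s\equiv_i s_1\cdots s_k$ and $\equiv_i$ is a bisimulation, the same holds for $s$. So relating each state to its code, and $X_0$ also to the initial constant, gives a bisimulation. Paths to $\varepsilon$ map to paths to the empty code, so the output is normed. It has at most $|V|+1$ constants and does not depend on $N$. □

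### 3.5 Synthesis algorithm

**Theorem 20** *Let $\mathcal K$ be the class of finite-state, of normed sequential, or of normed parallel processes. Given $\mathcal A$ and $N\ge|\mathcal A|$, a list $Q_N$ of modal formulae with the following property can be computed in time polynomial in $N$. For every $p\in\mathcal K$ of weight at most $N$, the truth values of $Q_N$ at $p$ form the padded description of a process $\hat p\in\mathcal K$ with $\hat p\sim p$.*

*The process $\hat p$ has at most one constant more than $p$. It depends only on $\mathcal K$, $\mathcal A$ and the bisimilarity class of $p$.*

**proof** Apply Lemma 8 to the program of Proposition 9, 14 or 19. The result $\hat p$ does not depend on $N$. If $p\sim q$ with $q\in\mathcal K$, take $N$ at least both weights. The two processes agree on $Q_N$, so $\hat p=\hat q$. □

In particular, the single list $Q_N$ distinguishes every two non-bisimilar processes of $\mathcal K$ of weight at most $N$.

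The norms cannot be left out of the weight. A sequential or parallel grammar with $O(n)$ rules of length at most two can perform exactly $2^n$ actions $a$ and stop, and another can perform exactly $2^n+1$. No modal formula of size less than $2^n$ distinguishes them.

**Algorithm 21 (Synthesis algorithm)**

*Input:* An enumeration of facts about a process in $\mathcal K$.

*Output:* A sequence of processes $p_1,p_2,\dots$ in $\mathcal K$.

After reading the $k$-th fact, do the following.

1. Find the largest $N$ with $|\mathcal A|\le N\le k$ such that every formula of $Q_N$ has occurred.
2. If there is such an $N$, and the truth values of $Q_N$ describe a process in $\mathcal K$, output that process.
3. Otherwise output a fixed process of $\mathcal K$. □

**Theorem 22** *Let the target $p\in\mathcal K$ have weight $W$. On every enumeration of facts about $p$, Algorithm 21 has the following properties.*

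1. *Each output takes time polynomial in the length of the input read so far.*
2. *The output changes at most $W$ times.*
3. *Once at least $W$ facts have been read, including those about the polynomial-size list $Q_W$, the output is always $\hat p$. Thus the sequence converges in the limit to a process bisimilar to $p$.*

**proof** Step 1 constructs at most $k$ lists and compares their formulae with those read. This takes polynomial time, as does testing a grammar for normedness. The number $N$ chosen in step 1 never decreases, and the output changes only when $N$ does. By Theorem 20, the output is $\hat p$ whenever $N\ge W$. This gives 2 and 3. □

The result also holds in Angluin's model [2]. A *membership query* asks for the truth value of a modal formula at the target. An *equivalence query* proposes a process. Its answer is either "bisimilar" or a *counterexample*, which is a modal formula on which the two processes differ.

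**Corollary 23** *A target in $\mathcal K$ of unknown weight $W$ can be learned up to bisimilarity in deterministic time polynomial in $W$. The learner uses membership queries and at most $\lceil\log_2W\rceil+1$ equivalence queries, all with processes in $\mathcal K$. It does not read the counterexamples.*

**proof** For $N=|\mathcal A|,2|\mathcal A|,4|\mathcal A|,\dots$, ask the formulae of $Q_N$. Whenever the answers describe a process in $\mathcal K$, propose it. □

## 4 Limits of efficient synthesis

Lemma 8 applies to every system with polynomially bounded branching, so one might expect all such systems to be learnable. We show that small extensions of our classes can hide a computation from modal queries.

An *efficient learner* is a probabilistic algorithm that receives the alphabet and a bound on the size of the target's description. It asks membership and equivalence queries adaptively, and outputs a bisimilar process with probability at least $2/3$. Its time is polynomial in the bound and in the size of the largest counterexample. Its conjectures may use any formalism in which the transitions along a path can be listed in time polynomial in the description and the length of the path.

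We assume a family of functions $g_k:\{0,1\}^n\to\{0,1\}$ that is pseudorandom against probabilistic polynomial time, and whose members have branching programs of size polynomial in $n$. Such a family exists, for example, under the decisional Diffie–Hellman assumption [17].

**Theorem 24** *Under this assumption, none of the following classes has an efficient learner.*

1. *Parallel processes without handshakes, not required to be normed.*
2. *Normed parallel processes without handshakes. (Time is measured here against size, not weight.)*
3. *Parallel processes with restriction, in which specified actions may occur only within handshakes.*
4. *Pushdown processes, that is, sequential processes with a finite control.*

*Cases 3 and 4 remain hard if every reachable state can reach the empty state, or the empty stack, in a number of steps linear in the size.*

**proof** We use repetition of the input as in [18], and masking by perpetual components as in [19]. Let $\ell\le n$ be a number chosen below, and put $g(x)=g_k(x0^{n-\ell})$ for $x\in\{0,1\}^\ell$.

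Let $h$ be a polynomial bound on the size of the branching programs, and put $D=h\ell$. There is a layered deterministic automaton of polynomial size that reads $w\in\{0,1\}^D$ and computes a bit $G(w)$ with $G(x^h)=g(x)$. It executes one step of the branching program on each copy of $x$.

The *index* of a position of $w$ is its residue modulo $\ell$, taken in $\{1,\dots,\ell\}$. Let $S$ be the set of pairs $(i,j)$ such that the bit $j$ has been read at a position of index $i$. The index $i$ is *spoilt* if $S$ contains both $(i,0)$ and $(i,1)$.

*The targets.* In cases 1 and 4, a control component reads $w$ by the actions 0 and 1, runs the automaton, and enters $C_{0,0,G(w)}$. It then splits the result into shares, by the transitions
$$C_{i-1,y,r}\xrightarrow{c}C_{i,y',\,r\oplus y'}\qquad(1\le i\le\ell,\ \ y,y',r\in\{0,1\}).$$
We arrange that the share $y$ in $C_{i,y,r}$ is visible exactly when $i$ is not spoilt.

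- In case 1, reading $j$ at index $i$ creates a component $B_{ij}$, whose only rule is $B_{ij}\xrightarrow{b_{ij}}B_{ij}$. For $i\ge1$, the constant $C_{i,1,r}$ has self-loops labeled $b_{i0}$ and $b_{i1}$. Finally, $C_{\ell,y,r}\xrightarrow{r}\varepsilon$.
- In case 4, reading $j$ at index $i$ pushes $(i,j)$. For $i\ge1$, the control $C_{i,y,r}$ has an action $d$ that starts a check. The check pops the $D$ pairs with actions $c$. It then pops the bottom symbol, with action 1 if $y=1$ or $i$ is spoilt, and with action 0 otherwise. Finally, $C_{\ell,y,r}$ has an action $r$, after which the stack is emptied with actions $c$.
- In case 2, take the target of case 1, but let $B_{ij}$ perform $b_{ij}$ exactly $2^{n+1}-1$ times and stop. Repeated doubling does this with $n+1$ constants. The target is normed, and it agrees with that of case 1 on all modal formulae of depth less than $2^n$.
- In case 3, the control reads $x$ and creates one component to store each bit. It runs the automaton on $x^h$, obtaining each bit by a restricted handshake. It erases the $\ell$ components by further restricted handshakes, performs the action $g(x)$, and stops. The behavior after $x$ is the single sequence $\tau^{D+\ell}g(x)$.

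*Only the table of $g$ is visible.* In cases 1 and 4, the behavior during reading and sharing depends only on the control and on $S$. Fix $S$ after the reading, and suppose that $i$ is spoilt. In this context $C_{i,0,r}\sim C_{i,1,r}$ for both $r$. Hence $C_{i-1,y,0}\sim C_{i-1,y,1}$, since either state can match a $c$-transition of the other by choosing the opposite share. Downward induction, now matching equal shares, gives $C_{0,0,0}\sim C_{0,0,1}$.

So $G(w)$ can be replaced by 0 whenever some index is spoilt. If none is spoilt, then $w=x^h$, the set $S$ determines $x$, and $G(w)=g(x)$. The state of the automaton can therefore be replaced by the position in $w$. The target is thus bisimilar to a finite system that can be built from the table of $g$ in time $4^\ell n^{O(1)}$, without the key $k$. The same is immediate in case 3. In case 2 we use the finite system of case 1.

*Reading $g(x)$ from a conjecture.* Consider the following experiment. In case 3, follow $x\tau^{D+\ell}$ and read the enabled bit. In the other cases, follow $x^h$ and then $\ell$ transitions labeled $c$, and read a share $y_i$ after the $i$-th of them. In cases 1 and 2, $y_i=1$ iff $b_{i,1-x_i}$ is enabled. In case 4, $y_i$ is the bit enabled at the end of a side path $dc^D$. At the last state read the enabled bit $r$, and return $r\oplus y_1\oplus\dots\oplus y_\ell$.

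On the target, the experiment returns $g(x)$ whichever transitions are chosen. On a conjecture, we always choose the first suitable transition. The tree explored, together with the set of enabled actions at each node, is described by a modal formula of polynomial size that is true of the conjecture. If the experiment gets stuck or does not return $g(x)$, this formula is false of the target, and so it is a counterexample. In particular, a conjecture bisimilar to the target returns $g(x)$ for all $x$.

*The distinguisher.* The sizes of the targets and of these counterexamples are bounded by one polynomial in $n$, for all $\ell\le n$. So an efficient learner stops within $t=n^e$ steps, where $e$ does not depend on $\ell$. Put $\ell=\lceil(e+1)\log_2n\rceil$, and let $n$ be large.

Given an oracle function, query the whole table of its restriction $g$ and build the finite system. Simulate the learner for $t$ steps. Answer its membership queries by evaluation in the finite system. This is also correct in case 2, because the queries have depth at most $t<2^n$. For each conjecture, and for the final output, run the experiment on all $x$. Accept if all results agree with $g$, and otherwise answer an equivalence query with a counterexample as above. Reject if the simulation ends without acceptance. All this takes polynomial time.

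If the oracle is some $g_k$, the simulation is faithful until it accepts. So it accepts with probability at least $2/3$.

Now let the oracle be a random function, and fix the learner's coins. The learner reads at most $t$ symbols of answers, so over all tables it can produce only $2^{O(t)}$ conjectures. Each conjecture is accepted for at most one table. There are $2^{2^\ell}\ge2^{nt}$ tables, so the probability of acceptance tends to 0. This contradicts pseudorandomness. □

## 5 Conclusion

Finite-state, normed sequential and normed parallel processes can be synthesized up to strong bisimilarity from modal facts, in time polynomial in their weight. A bound on the weight suffices to choose all the facts in advance. This gives the convergence to an equivalent process, and the complexity bound, that were left open in [13], and extends both to infinite-state processes. Under a standard cryptographic assumption, the result does not extend to unnormed parallel processes, to restriction, or to pushdown processes.

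The formulae of $Q_N$ are produced by compiling circuits. They rely on shared subformulae, and we have not tried to minimize the degree of the polynomial. Three questions remain open here. The first is whether normed processes that mix sequential and parallel composition can be synthesized efficiently. The second is the same question for unnormed sequential processes. The third is whether facts with fixed points can remove the dependence on norms.
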